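# How Many Transmissions Can Online Learning Save? Minimax Limits of Networked Control under Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote controller that learns the dynamics of its plant should need fewer sensor messages. However, its model holds a limited number of samples, and every update takes time. Existing event-triggered designs give sufficient conditions for a tracking accuracy, but do not say how many messages are needed. This paper determines that number, up to logarithmic factors, for feedback linearizable systems with an unknown drift in a Matérn reproducing kernel Hilbert space. The result is an explicit function of the accuracy, the horizon, the data set size and the computation time per update. The lower bound holds for all triggers and learning algorithms with these resources. The upper bound is attained by an asynchronous event-triggered Gaussian process controller that needs no knowledge of the delay. The data set size alone fixes the long-run transmission rate, and the delay adds a one-time cost. Periodic transmission gains at most logarithmic factors from learning.

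## I. Introduction

Learning-based controllers are often too expensive to run next to the plant, so they are placed on a remote node. Two resources then compete. A better model predicts the plant for longer and saves sensor messages, but it needs more data and more computation, and the plant keeps moving while the learner is busy.

Dai et al. [1] study this architecture with separate triggers for control and learning. They ask whether poor performance should be answered by a control update or a model update, and they exhibit a trade-off between communication and computation in an upper bound on the tracking error. An upper bound cannot tell which part of that trade-off is unavoidable. In this paper, we determine the optimal trade-off and give triggers that attain it.

### A. Related Works

Event-triggered Gaussian process (GP) control adds a sample when a pointwise error bound becomes too large [2], [3]. Blocking computations are considered in [4] and combined with intermittent communication in [1], while [5] treats limited memory and bandwidth. These works bound the error of particular designs and give no converse.

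Learning in order to communicate less is proposed in [6], where inter-communication times trigger the identification of a linear system. GP models are combined with event-triggered predictive control in [7]. Prescribed accuracy is also possible without a model [8]. To our knowledge, no earlier work determines the transmissions that a nonparametric model can save.

Data-rate theorems obtain converses by counting input signals [9], [10], for known dynamics. The closest result with learning is [11]: for an unknown linear system, $\Theta(\log T)$ bits are necessary and sufficient for optimal regret. That result is parametric and does not address limited data sets or computation times.

Several of our tools are borrowed. These are prediction-based triggering [12], delayed disturbance cancellation [13], and kernel regression on path integrals [14], [15]. Weighting a sample by its uncertainty follows [16], [17]. We also use a ridge regression identity [18], the log-determinant argument of [19], and the $L^2$ argument for overlapping tubes of [20].

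### B. Contributions

We characterize the minimax number of transmissions for every horizon, data set size and delay (Theorem 1). The converse uses references that cross themselves in many directions. The matching design (Theorem 2) learns from the trigger events themselves and is analyzed without a pointwise confidence bound. Finally, we show that aperiodic transmission, asynchronous updates and fast access to the model are all necessary (Corollary 1).

### C. Notation and Structure

Euclidean norms, interval lengths and cardinalities are written $|\cdot|$. Positive constants $c,C,C_1,\dots$ depend only on the quantities in Assumptions 1–3 and on $\bar u,c_b$ below. Unnumbered constants may change between lines.

Section II states the problem. Section III gives the main result and the converse, and Section IV the optimal design. Section V evaluates the trade-off, and Section VI concludes.

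## II. Problem Setting and Preliminaries

### A. System Description and Control Objective

Consider
$$y^{(d)}=a(x)+G(x)u+f(x),\qquad x=(y,\dot y,\dots,y^{(d-1)})\in\mathbb R^n,\tag{1}$$
with $y,u\in\mathbb R^m$ and $n=dm\ge2$. Equivalently, $\dot x=Ax+B(a+Gu+f)$, where $B^TA=0$ and $B^TB=\mathrm{Id}$.

**Assumption 1.** The functions $a$ and $G$ are known, bounded and Lipschitz, and $G^{-1}$ is bounded.

Only a bounded set of states will be visited, so these conditions are local in effect. The class is narrower than the abstract class of [1], but contains its manipulator and the plants of [4].

**Assumption 2.** Let $\mathcal H$ be the reproducing kernel Hilbert space of a Matérn kernel of smoothness $q-\frac12$, with an integer $q\ge2$. The unknown drift satisfies $\|f\|^2:=\sum_{i=1}^m\|f_i\|_{\mathcal H}^2\le\Gamma^2$, where $\Gamma>0$.

Up to equivalent norms, $\mathcal H$ is the Sobolev space $H^s(\mathbb R^n)$ with $s=q+(n-1)/2$ [21]. Hence the supremum and the Lipschitz constant of any $g$ are at most $C\|g\|$.

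**Assumption 3.** The reference $y_r$ is smooth on $[0,\infty)$ and has state $x_r$. For a fixed $C_r\ge2$, it satisfies $|y_r^{(j)}|\le C_r$ for $j\le d+q+n$, and $|\dot x_r|\ge1/C_r$.

Let $e=x-x_r$ and $e(0)=0$. The objective is $|e(t)|\le\varepsilon$ on $[0,T]$.

### B. Networked Learning and Control Setting with Delay

A converse requires finite precision, since one real number could encode all of $f$. Put $\Lambda=\ln(T/\varepsilon)$. A *word* is a string of $b=\lceil c_b\Lambda\rceil$ bits, which is enough for a fixed number of time-stamped samples.

A *strategy* acts at ticks $t_i=i\delta$. It may choose any $\delta\le1$ for which $[0,T]$ contains at most $2^b$ ticks. It has three parts.

1. The **sensor** observes $x(t_i)$, is told when a model update is completed, and may send one word per tick. It transmits at time $0$, and its maximal transmission interval is $1$.
2. The **controller** has a register of one word. At each tick it chooses a new register content and an input $|u|\le\bar u$, which is held until the next tick. If the learner is idle, it may also submit a word to it. These choices are arbitrary functions of the tick, the register, the word just received (if any) and the data set.
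3. The **learner** holds the data set, an initially empty list of at most $\bar N$ words. A submission blocks it until the first tick that is at least $\Delta$ later. At the start of that tick, the data set is replaced by an arbitrary function of the old data set and the submitted word.

All rules may depend on the whole reference and on a shared random seed. Any regression method and any forgetting rule are therefore allowed.

**Remark 1.** As in [1], the counted link runs from sensor to controller, and an update absorbs one sample. Unlike in [1], the controller can read the current model at every tick. Thus $\Delta$ includes the time needed to put a model into service, for instance by tabulating it. Corollary 1 shows that slow read-out removes the benefit of learning.

### C. Problem Formulation

Let $N^*=N^*(\varepsilon,T,\bar N,\Delta)$ be the least $N$ for which some strategy has the following property. For every admissible $f$ and reference, with probability at least $1/2$, it meets the objective with at most $N$ transmissions.

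**Problem 1.** Determine $N^*$.

**Problem 2.** Design control and learning triggers that attain $N^*$.

## III. Limits of In-network Online Learning-based Control

### A. Minimax Number of Transmissions

For real $k\ge0$, define
$$R_0=\varepsilon^{-\frac1{q+1}},\qquad \tilde R(k)=\min\Big\{(k\varepsilon^2)^{-\frac1{2q+1}},\ \varepsilon^{-2}k^{-1-\frac{2q}n}\Big\},\qquad R(k)=\min\{R_0,\tilde R(k)\},$$
with $\tilde R(0)=\infty$. Then $R(k)=R_0$ for $k\le R_0$, and $R(k)=\tilde R(k)$ for $k\ge R_0$. Set
$$\Phi=T+\min_{k\in\{0,\dots,\bar N\}}\Big\{\,T\,R(k)+k+\Delta\sum_{i=1}^kR(i)\Big\}.\tag{2}$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $\bar u$ and $c_b$ be sufficiently large constants. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $T\ge2\pi$, $\Delta>0$ and integers $\bar N\ge0$,
$$c\,\Lambda^{-5-4q/n}\,\Phi\ \le\ N^*\ \le\ C\,\Lambda^2\,\Phi .$$
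The lower bound holds even if the sensor knows $f$. The upper bound is attained deterministically.

*Proof:* See Appendices C and G.

The function $R(k)$ is the transmission rate that a model of $k$ samples permits. An optimal strategy pays $TR(k)$ for what it does not learn, $k$ for delivering the samples, and $\Delta R(i)$ while waiting for the $i$-th update. The first term of (2) comes from the maximal transmission interval.

### B. Lower Bound for Arbitrary Strategies

Define $E(\rho,M)=(\rho M)^{-1/2}\max\{\rho,M^{1/n}\}^{-q}$. It decreases in both arguments, and $E(\tilde R(M),M)=\varepsilon$.

**Lemma 1.** Let $P,\rho\ge1$ be integers and $M=P\rho$. There are an admissible $2\pi P$-periodic reference and a set $\mathcal F$ of admissible drifts such that $\log_2|\mathcal F|\ge cM/(1+\ln M)$, and any distinct $f,f'\in\mathcal F$ satisfy
$$\Big|\int_I(f-f')(x_r(t))\,dt\Big|\ge cE(\rho,M)$$
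on some interval $I\subset[\pi,2\pi P]$ with $|I|\le1$.

*Proof:* See Appendix A.

If $E(\rho,M)$ is a large multiple of $\varepsilon$, these drifts need different inputs in every period. Whatever the remote node has not stored must then be sent again in each period.

**Lemma 2.** Let $2\pi\le t\le T$. Suppose that, for every $f$ and reference, a strategy meets the objective on $[0,t]$ with at most $N$ transmissions there, with probability at least $1/2$. Then, even if the sensor knows $f$,
$$N\ge c\,\Lambda^{-4-4q/n}\;t\,R\big(\min\{\bar N,\,t/\Delta,\,N\}\big).$$

*Proof:* See Appendix B.

The three arguments of the minimum are the limits set by storage, computation and communication. The lemma also rules out simpler architectures.

**Corollary 1.** Consider a strategy that has the property of Section II-C with $N$ transmissions.

1. If it transmits periodically, then $N\ge c\Lambda^{-C}TR_0$, for all $\bar N$ and $\Delta$.
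2. If every transmission starts a model update, then $\Delta\le C\Lambda^C\varepsilon^{1/(q+1)}$.
3. If the controller sees the data set only through at most $N_{\rm p}$ one-word predictions, then $N+N_{\rm p}\ge c\Lambda^{-C}TR_0$.

*Proof:* See Appendix H.

By Theorem 1 with $\bar N=0$, the quantity $TR_0$ is the cost of control without a learner, up to logarithms.

## IV. Optimal Asynchronous Event-triggered Control and Online Learning

### A. Gaussian Process Regression with Path Functionals

A *path functional* on an interval $I$ with $|I|\le1$ is a map
$$Lg=\int_IW(t)\,g(x_r(t))\,dt,$$
where $|W|\le C_q$ and $W$ is orthogonal to all polynomials of degree less than $q$. The constant $C_q$ is fixed in Section IV-B. We identify $L$ with its representer in $\mathcal H$, apply it componentwise, and write $Dg=(g\circ x_r)^{(q)}$.

**Lemma 3.**

(a) For every $g$, we have $|Lg|^2\le C|I|^{2q+1}\int_I|Dg|^2$ and $\int_I|Dg|^2\le C\|g\|^2$.

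(b) Let $L_1,\dots,L_k$ have intervals of length at most $\tau$. Let $w_j>0$ and $\Theta\ge\max\{1,\tau\sum_jw_j^2\}$. Then the Gram matrix $Q$ of the $w_jL_j$ satisfies $\ln\det(\mathrm{Id}+Q)\le C\Theta^{n/(n+2q)}$.

*Proof:* See Appendix D.

Given samples $(L_j,Y_j)$ on intervals $I_j$, we use GP regression in which the noise variance of each sample is set equal to its predictive variance. Starting from $\mu_{-1}=\mu_0=0$ and $\Sigma_0=\mathrm{Id}$,
$$\begin{aligned}\sigma_j^2&=\langle L_j,\Sigma_{j-1}L_j\rangle,\qquad \Sigma_j^{-1}=\Sigma_{j-1}^{-1}+\sigma_j^{-2}L_j\otimes L_j,\\ \mu_j&=\mu_{j-1}+\frac{Y_j-L_j\mu_{j-1}}{2\sigma_j^2}\,\Sigma_{j-1}L_j.\end{aligned}\tag{3}$$

**Lemma 4.** Suppose that $|I_j|\ge\delta$ and
$$|Y_j-L_jf|\le\delta/4,\qquad |Y_j-L_j\mu|>\delta\ \text{ for some }\mu\in\{\mu_{j-1},\mu_{j-2}\}\tag{4}$$
for $j=1,\dots,J$. Then:

(a) $\|f-\mu_j\|\le\Gamma$ for all $j\le J$.

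(b) If $k\ge1$ of the intervals have length at most $\tau$, then $k\le C\min\{\tau^{2q+1}\delta^{-2},(\tau\delta^{-2})^{n/(n+2q)}\}$.

(c) If $|I|\le1$, then $\int_I\max_{j\le J}|D(f-\mu_j)|^2\le C\ln^2(J+2)$.

*Proof:* See Appendix E.

Part (b) limits how often the model can fail quickly. Allowing $\mu_{j-2}$ in (4) covers samples collected while the previous update is still running.

### B. Event-trigger Design and Performance Analysis

Fix $K$ such that $A+BK$ is Hurwitz. With $\mu$ the model in service, the input on $[t_i,t_{i+1})$ is
$$\begin{aligned}u&=G(x_r(t_i))^{-1}\big[y_r^{(d)}(t_i)-(a+\mu)(x_r(t_i))+v\big],\\ v&=K\hat e-(\hat z_i-\hat z_{i-1})/\delta .\end{aligned}\tag{5}$$
Here $\hat e$ is the last transmitted tracking error, $\hat z_{-1}=0$, and $\hat z_i$ estimates the accumulated model error
$$z(t)=B^Te(t)-\int_0^tv$$
at time $t_i$. The sensor can compute $z$ without evaluating the GP, because $v$ is determined by its own messages and the update times. A message contains rounded values $\tilde e,\tilde z$ with errors at most $\delta$ and $\delta/(8C_q)$.

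Time is divided into *episodes*. An episode starting at $t^0$ has nodes $s_l=t^0+(2^l-1)\delta$, $l\ge0$. Its *scheduled* ticks are its first $2^q$ ticks and its nodes. For a tick $t\in(s_l,s_{l+1}]$ with $l\ge q$, let $p$ be the polynomial of degree at most $q$ that interpolates $\tilde z$ at $s_{l-q},\dots,s_l$. An *alarm* is raised at $t$ if
$$|\tilde z(t)-p(t)|>\delta.\tag{6}$$
Its interval is $I=[s_{l-q},t]$, and $|I|$ is called its length.

Every alarm provides a sample. Write $\tilde z(t)-p(t)=\sum_j\lambda_j\tilde z(r_j)$, where the $r_j$ are the $q+1$ nodes and $t$. An affine map sends the nodes to $1,2,4,\dots,2^q$ and sends $t$ into $[2^q,2^{q+1}]$. Hence $\sum_j|\lambda_j|\le C_q$ for a constant $C_q\ge1$ that depends only on $q$.

The combination vanishes on polynomials of degree at most $q$. Therefore $W(t')=\sum_{j:r_j>t'}\lambda_j$ defines a path functional $L$ on $I$, and
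$$\sum_j\lambda_jz(r_j)=\int_IW\dot z.\tag{7}$$
The sample is $(L,Y)$ with $Y=\tilde z(t)-p(t)+L\mu$, where $\mu$ is the model used during the episode.

> **Algorithm 1** (at each tick $t_i$; $\tau_0\le1$ is a multiple of $\delta$)
>
> *I. Event-triggered control*
> 1. Test (6) if $p$ is defined.
> 2. Start a new episode at $t_i$ if there is an alarm, if an update has just been completed, or if $t_i$ is a multiple of $\tau_0$.
> 3. If $t_i$ is scheduled in the current episode, transmit and set $\hat z_i=\tilde z(t_i)$. Otherwise set $\hat z_i=p(t_i)$. Apply (5).
>
> *II. Event-triggered online learning*
>
> 4. Call an alarm *urgent* if $1/|I|>C_3\tilde R(\bar N)$. Keep the shortest urgent alarm since the last submission in a buffer.
> 5. If the learner is idle and the buffer is not empty, submit its content for the update (3) and clear it.

**Lemma 5.** There are constants $C_1$ and $\tau_1$ such that the following holds for $\delta=\varepsilon/C_1$, $\tau_0\in[\tau_1/2,\tau_1]$, small $\varepsilon$ and any $C_3$. At all times $|e|\le\varepsilon$, $|u|\le C$ and $|\dot z|\le C$. Every alarm satisfies $|Y-Lf|\le\delta/4$, and the submitted alarms satisfy (4).

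*Proof:* See Appendix F.

**Theorem 2.** Under the assumptions of Theorem 1, with these parameters and a suitable constant $C_3$, Algorithm 1 is a strategy in the sense of Section II-B. It meets the objective with at most $C\Lambda^2\Phi$ transmissions.

*Proof:* See Appendix G.

This answers the question of [1] in the minimax sense. The controller is corrected at every alarm. The model is updated only for alarms that come faster than a full data set could sustain, and a busy learner next receives the shortest one. The rule does not use $\Delta$, and it uses $T$ only through the word length. Events are at least $\delta$ apart, so Zeno behavior cannot occur.

## V. Trade-off between Communication and Computation

Write $\approx$ for equality up to factors $C\Lambda^C$, and put $k_*=\varepsilon^{-2n/(n+2q+1)}$.

**Corollary 2.**

1. If $\min\{\bar N,T/\Delta\}\le R_0$, then $N^*\approx TR_0$.
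2. If $T\ge\bar N+\Delta k_*^{1+1/n}$, then $N^*/T\approx1+R(\bar N)$.
3. If $T\ge\max\{\Delta k_*,k_*^{1-1/n}\}$ and $\bar N\ge k_T:=(T/\varepsilon^2)^{n/(2n+2q)}$, then
$$N^*\approx T+(T/\varepsilon^2)^{\frac n{2n+2q}}+\Delta\,\varepsilon^{-\frac{2(n+1)}{n+2q+1}}.$$

*Proof:* See Appendix H.

Thus learning starts to pay only once more than $R_0$ samples can be both stored and processed. On long horizons the cost of the delay is additive. Solving $\rho=R(\bar N)$ gives the accuracy that corresponds to a long-run transmission rate $\rho$:
$$\varepsilon=\begin{cases}\rho^{-(q+1)},&\bar N\le\rho,\\ \rho^{-(q+1/2)}\,\bar N^{-1/2},&\rho\le\bar N\le\rho^n,\\ \rho^{-1/2}\,\bar N^{-1/2-q/n},&\rho^n\le\bar N.\end{cases}$$

**Remark 2.** A polylogarithmic rate is reached with $\varepsilon^{-2n/(n+2q)}$ samples, and this exponent is below $2$ in every dimension. In contrast, recovering every admissible $f$ from point samples to uniform accuracy $\varepsilon$ on a ball takes order $\varepsilon^{-n/(q-1/2)}$ samples [22]. For a seven-joint manipulator as in [1] ($n=14$) and the Matérn-5/2 kernel ($q=3$), the two exponents are $1.4$ and $5.6$. The rate without learning is then $\varepsilon^{-1/4}$, and the one-time cost of the delay is $\Delta\varepsilon^{-10/7}$.

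## VI. Conclusions

We have determined, up to logarithmic factors, how many transmissions a remote learning controller needs for a given accuracy, horizon, data set size and computational delay. One asynchronous event-triggered GP design attains this number for every delay.

The exact logarithmic factors remain open, and the constants depend on the dimension. The count does not cover references that come to rest, updates that absorb many samples at once, or traffic on the link to the actuator.

## Appendix

### A. Proof of Lemma 1

*References.* Let $\bar y=\sin t$ if $m=1$, and $\bar y=(\sin t,\cos t,0,\dots,0)$ otherwise. In the first case $\bar y^{(d)}=-\bar y^{(d-2)}$. In the second, $\bar y^{(d)}$ is a linear function of $\bar y^{(d-1)}$. So the state $\bar x$ solves $\dot x=A_0x$ with $A_0=A+BK_0$ for some $K_0$, and $|\dot{\bar x}|\ge1$. Let $\beta$ be the last column of $B$. The first coordinates of $\dot{\bar x}(0)$ and $\beta$ are $1$ and $0$, so these vectors are linearly independent.

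Fix a small constant $\ell$. Draw $\xi$ uniformly from the ball of radius $\ell$ and, independently, $\theta$ uniformly from $[0,\ell]$. Let $X$ solve
$$\dot X=A_0X+\theta\beta,\qquad X(0)=\bar x(0)+\xi .$$
It is the state of an output $y_X$. Take a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-\pi,\pi)$. Form the loop $\bar y+\chi(y_X-\bar y)$ on $[-\pi,\pi]$. Concatenate $P$ independent loops, starting at time $0$, and repeat periodically. All derivatives in Assumption 3 are within $O(\ell)$ of those of the unperturbed loop, so this reference is admissible for small $\ell$.

Call $X|_{[0,\ell]}$ the *arc* of a loop. Cut each arc into $\rho$ time intervals of length $\tau=\ell/\rho$, giving $I_1,\dots,I_M$. Put $h=\ell/\max\{\rho,M^{1/n}\}\le\tau$. Let $\phi=\phi_0*\phi_0$, where $\phi_0\ge0$ is nonzero, smooth, even and supported in the ball of radius $1/2$. Then $\phi\ge0$, $\hat\phi\ge0$ and $\phi(0)>0$. Define the positive semidefinite matrix
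$$Q_{ij}=\int_{I_i}\int_{I_j}\phi\big((x_r(t)-x_r(t'))/h\big)\,dt'\,dt .$$

*Overlaps.* The speed is bounded, so $Q_{ii}\ge c\tau h$. The first coordinate of an arc increases at rate at least $1/2$. Hence the sum of $Q_{ij}$ over the indices $j$ of one arc is at most $C\tau h$. Pairs from the same arc therefore contribute at most $CM\tau^2h^2$ to the squared Frobenius norm $\|Q\|_F^2$.

Now consider two arcs $X,X'$ with parameters $\theta,\theta'$. Suppose that they are within distance $h$ at the times $(t,t')$ and also at $(t+\sigma,t'+\sigma')$. Variation of constants gives
$$X'(t'+\sigma')=X(t+\sigma')+(\theta'-\theta)\int_0^{\sigma'}\exp(A_0r)\beta\,dr+O(h).$$
Hence $|(\sigma-\sigma')v_1-(\theta'-\theta)\sigma'v_2|\le Ch$, where $v_1=\dot{\bar x}(0)+O(\ell)$ and $v_2=\beta+O(\ell)$. Linear independence yields $|\sigma-\sigma'|\le Ch$ and $|\sigma'||\theta-\theta'|\le Ch$. For $i$ and $j$ in these two arcs, it follows that
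$$Q_{ij}\le C\min\{\tau h,\ h^2/|\theta-\theta'|\}.$$
Since $\tau/h\le M$, the right side has mean at most $Ch^2(1+\ln M)$.

Given $\theta$ and $X'$, the point $X(t)$ has a bounded density. So the sum of $Q_{ij}$ over the two arcs has conditional mean at most $Ch^n$. Using $P=M\tau/\ell$ and $Mh^n\le1$, we obtain
$$\mathbb E\|Q\|_F^2\le CM\tau^2h^2+CP^2h^{n+2}(1+\ln M)\le CM\tau^2h^2(1+\ln M).$$

Fix a reference that satisfies this bound. Let $U$ be spanned by the eigenvectors of $Q$ whose eigenvalues are at least $\operatorname{tr}Q/(2M)\ge c\tau h$. These eigenvalues carry at least half of the trace. By the Cauchy–Schwarz inequality,
$$\dim U\ge\frac{(\operatorname{tr}Q)^2}{4\|Q\|_F^2}\ge\frac{cM}{1+\ln M}.$$

*Drifts.* For $\lambda\in\mathbb R^M$, let $\nu_\lambda$ be the measure $g\mapsto\sum_i\lambda_i\int_{I_i}g(x_r)\,dt$, and let $f_\lambda=\phi(\cdot/h)*\nu_\lambda$. Then $\int_{I_i}f_\lambda(x_r)\,dt=(Q\lambda)_i$. Moreover, $(1+|\omega|^2)^sh^n\hat\phi(h\omega)\le Ch^{n-2s}$ and $n-2s=1-2q$. Therefore
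$$\|f_\lambda\|^2\le Ch^{1-2q}\int h^n\hat\phi(h\omega)|\hat\nu_\lambda(\omega)|^2d\omega\le Ch^{1-2q}\lambda^TQ\lambda .$$

The unit ball of $U$ contains $2^{\dim U}$ points $\zeta$ with mutual distances at least $1/2$. For each of them, take $\lambda=c\,h^{q-1/2}Q^{-1/2}\zeta$ with $c$ small. Use $f_\lambda$ as the first component of a drift whose other components vanish. These drifts are admissible. Any two satisfy $|Q(\lambda-\lambda')|\ge ch^q\sqrt\tau$, so some coordinate has modulus at least $ch^q\sqrt{\tau/M}\ge cE(\rho,M)$. ∎

### B. Proof of Lemma 2

Suppose that two runs with drifts $f,f'$ both meet the objective and have the same input on an interval $I$ with $|I|\le1$. Integrate the difference of the two equations (1) over $I$. The Lipschitz bounds and $|u|\le\bar u$ give
$$\Big|\int_I(f-f')(x_r)\Big|\le C_4\varepsilon.\tag{8}$$

Put $k=\min\{\bar N,t/\Delta,N\}$ and $\gamma=1+2q/n$. With a large constant $C_5$ and a small constant $c_1$, let
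$$M_1=C_5\Lambda^2\max\{k,R_0\},\qquad\rho=\lfloor c_1\tilde R(M_1)\rfloor .$$
The definition of $R$ gives $(C_5\Lambda^2)^{-\gamma}R(k)\le\tilde R(M_1)\le M_1$. If $\rho=0$, then $R(k)\le C\Lambda^{2\gamma}$, and the claim follows from $N\ge t$. Otherwise $\rho\ge c\Lambda^{-2\gamma}R(k)$ and $M_1\le\varepsilon^{-2}$. It then suffices to prove $N\ge ct\rho/\Lambda^2$.

Apply Lemma 1 with $P=\min\{\lfloor M_1/\rho\rfloor,\lfloor t/2\pi\rfloor\}$. Then $\log_2|\mathcal F|\ge c_2M/\Lambda$, where $c_2$ does not depend on $C_5$. Also $E(\rho,M)\ge c_1^{-1/2}\varepsilon$. By averaging, fix a seed for which the strategy succeeds on at least half of $\mathcal F$. For small $c_1$, (8) shows that the inputs chosen during any one full period identify the drift within this half.

There are at most $2^{2bj+1}$ sequences of at most $j$ time-stamped messages.

*Case 1: $P=\lfloor t/2\pi\rfloor$.* The messages determine the input, so $c_2M/\Lambda\le2bN+2$. Since $M\ge t\rho/(4\pi)$, the claim follows.

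*Case 2: $P=\lfloor M_1/\rho\rfloor$.* Now $M\ge M_1/2$, and $[0,t]$ contains $J\ge t/(4\pi P)$ full periods. The state of the remote node consists of the register, the data set, and any pending word with its submission tick. At a given time in $[0,t]$, this state takes at most $2^{2b(k+3)}$ values over the successful runs. Indeed, one of the following holds:

- the data set has at most $k$ words;
- the data set is a function of at most $k$ submitted words;
- the whole state is a function of at most $k$ messages.

Each successful run has a period with at most $N/J$ messages. The index of this period, the state at its start and these messages determine the inputs chosen in it, and hence the drift. Therefore
$$c_2M/\Lambda\le b+2b(k+3)+2bN/J+2 .$$
For large $C_5$, the terms on the right other than $2bN/J$ sum to at most half of the left side. Thus $N\ge cJM/\Lambda^2\ge ct\rho/\Lambda^2$. ∎

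### C. Proof of the Lower Bound in Theorem 1

Let a strategy succeed with $N$ transmissions. We may assume $T\le N\le2^b$. Put $\Xi=C\Lambda^{4+4q/n}N$ and $k=\lfloor\min\{\bar N,T/\Delta,N\}\rfloor$.

Rounding its argument down changes $R$ by at most a constant factor. So Lemma 2 with $t=T$ gives $TR(k)\le\Xi$. It also gives $R(N)\le\Xi$. Since $R(N)=R_0$ unless $N>R_0$, we have $R_0\le\Xi$.

Let $1\le i\le k$. If $i\Delta\ge2\pi$, Lemma 2 with $t=i\Delta$ gives $i\Delta R(i)\le\Xi$. Otherwise $i\Delta R(i)\le2\pi R_0\le2\pi\Xi$. Hence
$$\Delta\sum_{i\le k}R(i)\le2\pi\Xi\sum_{i\le k}\frac1i\le C\Lambda\Xi .$$
Together with $T\le N$ and $k\le N$, this proves $\Phi\le C\Lambda\Xi$. ∎

### D. Proof of Lemma 3

By Assumption 3, an interval of length at most $1$ splits into at most $C$ pieces, on each of which some orthogonal coordinate of $x_r$ increases at rate at least $c$. On each piece the curve is a graph with bounded derivatives up to order $q+n$. In particular, it spends time at most $Ch$ in any ball of radius $h$.

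(a) A shear flattens each graph and is uniformly bounded on $H^s$. Restriction to a line is bounded from $H^s(\mathbb R^n)$ to $H^{s-(n-1)/2}(\mathbb R)=H^q(\mathbb R)$ [23]. This proves the second inequality. For the first, subtract from $g\circ x_r$ its Taylor polynomial of degree $q-1$. This gives $|Lg|\le C|I|^q\int_I|Dg|$, and the Cauchy–Schwarz inequality applies.

(b) Take a sufficiently smooth, compactly supported orthonormal wavelet basis. Let $\Psi_l$ be its level $l\ge0$, with the scaling functions included in $\Psi_0$. Then $\|g\|^2$ is equivalent to $\sum_l2^{2ls}\sum_{\psi\in\Psi_l}\langle g,\psi\rangle_{L^2}^2$ [24]. By duality, $Q\preceq\sum_lQ_l$, where
$$(Q_l)_{ij}=C2^{-2ls}w_iw_j\sum_{\psi\in\Psi_l}(L_i\psi)(L_j\psi).$$

The reference is bounded, so $\operatorname{rank}Q_l\le C2^{nl}$. Wavelets of level $l$ are bounded by $C2^{nl/2}$. Their supports have diameter at most $C2^{-l}$ and bounded overlap. Hence $|L_j\psi|\le C2^{nl/2-l}$ and $\sum_\psi|L_j\psi|\le C2^{nl/2}\tau$, which gives $\operatorname{tr}Q_l\le C\Theta2^{-2ql}$.

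The map $Q\mapsto\ln\det(\mathrm{Id}+Q)$ is monotone and subadditive on positive semidefinite matrices. By concavity of the logarithm,
$$\ln\det(\mathrm{Id}+Q)\le C\sum_{l\ge0}2^{nl}\ln\big(1+C\Theta2^{-(n+2q)l}\big).$$
The terms decay geometrically on both sides of $2^l=\Theta^{1/(n+2q)}$, which proves the claim. ∎

### E. Proof of Lemma 4

By (4), $L_j\ne0$, so $\sigma_j>0$. Let $\|\cdot\|_j\ge\|\cdot\|$ be the norm induced by $\Sigma_j^{-1}$. Put $\alpha_j=|Y_j-L_j\mu_{j-1}|/\sigma_j$ and $\alpha_0=0$. Expanding (3) gives, for every $g\in\mathcal H^m$,
$$\|g-\mu_j\|_j^2+\tfrac12\alpha_j^2=\|g-\mu_{j-1}\|_{j-1}^2+|Y_j-L_jg|^2/\sigma_j^2.\tag{9}$$

(a) For $j\ge2$, the Cauchy–Schwarz inequality gives $\Sigma_{j-1}^{-1}\preceq2\Sigma_{j-2}^{-1}$. Therefore
$$|L_j(\mu_{j-1}-\mu_{j-2})|=\frac{\alpha_{j-1}}{2\sigma_{j-1}}\,|\langle L_j,\Sigma_{j-2}L_{j-1}\rangle|\le\sigma_j\alpha_{j-1}.$$
In both cases of (4), it follows that $\delta/\sigma_j\le\alpha_j+\alpha_{j-1}$. Hence $\sum_j\delta^2/\sigma_j^2\le4\sum_j\alpha_j^2$. Sum (9) with $g=f$. The noise terms total at most $\frac14\sum_j\alpha_j^2$, so
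$$\|f-\mu_J\|^2+\tfrac14\sum_j\alpha_j^2\le\Gamma^2,\qquad\sum_j\sigma_j^{-2}\le16\Gamma^2\delta^{-2}.\tag{10}$$
The same argument applies to every initial segment of the samples.

(b) Let $S$ index the $k$ intervals. For $j\in S$, Lemma 3(a) gives $\sigma_j^2\le\|L_j\|^2\le C\tau^{2q+1}$. With (10), this yields the first bound.

Let $Q$ be the Gram matrix of $(L_j/\sigma_j)_{j\in S}$, and put
$$\Sigma^S_j=\Big(\mathrm{Id}+\sum_{i\in S,\,i<j}\sigma_i^{-2}L_i\otimes L_i\Big)^{-1}\succeq\Sigma_{j-1}.$$
The determinant formula for rank-one updates gives
$$\det(\mathrm{Id}+Q)=\prod_{j\in S}\big(1+\sigma_j^{-2}\langle L_j,\Sigma_j^SL_j\rangle\big)\ge2^k .$$
By (10) and $\tau\ge\delta$, Lemma 3(b) applies with $\Theta=C\tau\delta^{-2}$. This yields the second bound.

(c) We use the Rademacher–Menshov decomposition. Summing (9) from $j+1$ to $j'$ with $g=\mu_{j'}$ gives
$$\|\mu_{j'}-\mu_j\|^2\le\tfrac12\sum_{j<i\le j'}\alpha_i^2 .$$
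So the increments $g_{l,i}=\mu_{(i+1)2^l}-\mu_{i2^l}$ satisfy $\sum_i\|g_{l,i}\|^2\le2\Gamma^2$ for each $l$. There are at most $C\ln(J+2)$ levels $l$, and each $\mu_j$ is a sum of at most one increment per level. Hence, almost everywhere,
$$\max_j|D(f-\mu_j)|^2\le C\ln(J+2)\Big(|Df|^2+\sum_{l,i}|Dg_{l,i}|^2\Big).$$
Integrate and apply Lemma 3(a). ∎

### F. Proof of Lemma 5

We run the algorithm for all $t\ge0$ without storage limits. Appendix G verifies that the limits are respected. Substituting (5) into (1) gives
$$\dot e=Ae+B(v+\dot z),\qquad\dot z=(f-\mu)(x_r(t))+w,$$
where $|w|\le C(1+|u|)(|e|+\delta)$ whenever $\|\mu\|\le2\Gamma$.

We use induction over ticks. Assume that on $[0,t_i)$ every model in service satisfies $\|f-\mu\|\le\Gamma$, and that $|w|\le C_2\delta\le1$. Then $|\dot z|\le F$ there, with $F$ independent of $C_2$ and $\tau_0$.

*Tracking error.* The trigger ensures $|\hat z_j-z(t_j)|\le2\delta$. Let $\Pi$ be piecewise linear with $\Pi(t_j)=\hat z_{j-1}$. Then $v=K\hat e-\dot\Pi$, and $|z-\Pi|\le(2F+2)\delta$ on $[0,t_i]$. The variable $\zeta=e-B(z-\Pi)$ starts at $0$ and satisfies
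$$\dot\zeta=Ae+BK\hat e=(A+BK)\zeta+A(e-\zeta)+BK(\hat e-\zeta).$$

Let $S=\sup_{[0,t_i]}|\zeta|$. Then $|e-\zeta|\le C\delta$ and $|\dot\zeta|\le C(S+\delta)$. The last message is at most $\tau_0$ old, so $|\hat e-\zeta|\le C\delta+C\tau_0S$. Since $A+BK$ is Hurwitz, $S\le C\delta+C\tau_0S$. For small $\tau_1$, this gives $|e(t_i)|\le C\delta$. Moreover, $|\hat z_i-\hat z_{i-1}|\le(F+4)\delta$, so $|v|\le C$ on $[t_i,t_{i+1})$.

*Samples.* The model is constant during an episode. By (7), every alarm up to $t_i$ satisfies
$$|Y-Lf|\le\delta/8+C_q\tau_0C_2\delta\le\delta/4,$$
provided that $\tau_1\le1/(8C_qC_2)$. The $j$-th submitted alarm is raised after submission $j-1$ and no later than submission $j$. Its episode therefore used $\mu_{j-2}$ or $\mu_{j-1}$, and (6) gives (4). By Lemma 4(a), the model used on $[t_i,t_{i+1})$ satisfies $\|f-\mu\|\le\Gamma$.

*Closing the induction.* On this tick we now have $|u|\le C$ and $|\dot e|\le|e|+C$. Hence $|e|\le C_1\delta$ and $|w|\le C_2\delta$ there. The constants $C_1,C_2$ obtained in this step depend on the induction hypothesis only through $F$. We may therefore fix them first, then $\tau_1$, and finally $\varepsilon_0$ so that $C_2\delta\le1$ and $\delta\le\tau_1/2$. ∎

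### G. Proof of Theorem 2 and the Upper Bound in Theorem 1

Lemma 5 gives the objective and the input bound. By Lemma 4(b) and $\delta=\varepsilon/C_1$, we can choose $C_3$ such that
$$k\text{ submitted alarms have length at most }\tau\quad\Longrightarrow\quad1/\tau\le C_3\tilde R(k).\tag{11}$$

*Resources.* If $\bar N=0$, no alarm is urgent. Otherwise (11) shows that fewer than $\bar N$ alarms are ever submitted. An alarm is described by its $q+2$ ticks, the corresponding values of $\tilde z$, and the index of its model. Since $|z|\le CT$, this takes $O(\Lambda)$ bits, and the stored alarms determine all models.

The register holds the start of the episode, the last $q+1$ node values, the last message with its tick, the buffer and the status of the learner. This also takes $O(\Lambda)$ bits. Transmissions are at most $\tau_0\le1$ apart.

*Reduction to alarms.* Let $\mathcal A$ be the number of alarms in $[0,T]$. Their intervals have disjoint interiors. Each episode has at most $C\Lambda$ transmissions, and each update comes from an alarm. So the number of transmissions is at most $C\Lambda(T+\mathcal A)$. It remains to prove $\mathcal A\le C\Lambda\Phi$. Let $k$ attain the minimum in (2).

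*Case $k\le R_0$.* Every alarm satisfies $|L(f-\mu)|\ge3\delta/4$. Suppose that $\nu$ alarm intervals lie between two consecutive multiples of $\tau_0$. Their total length is at most $1$. By convexity and Lemmas 3(a) and 4(c),
$$\delta^2\nu^{2q+2}\le\delta^2\sum_I|I|^{-(2q+1)}\le C\Lambda^2 .$$
Hence $\mathcal A\le C\Lambda TR_0=C\Lambda TR(k)$.

*Case $k>R_0$.* At most $C_3TR(k)$ alarms have $1/|I|\le C_3\tilde R(k)$. Call the remaining alarms *short*. They are urgent because $k\le\bar N$.

Let group $j$ consist of the urgent alarms raised after submission $j-1$ and no later than submission $j$. Its shortest interval is $I_j$. A group is either a single alarm or is raised during one update, which lasts at most $\Delta+\delta$. It therefore has at most $1+(\Delta+\delta)/|I_j|$ members.

Order the groups by increasing $|I_j|$. By (11), the $i$-th group in this order has $1/|I_j|\le C_3\tilde R(i)$. In particular, all short alarms belong to the first $k-1$ groups. Thus
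$$\mathcal A\le C_3TR(k)+k+C_3(\Delta+\delta)\sum_{i\le k}\tilde R(i).$$
For $i\le R_0$ we have $\tilde R(i)\le R_0(R_0/i)^{1/(2q+1)}$. Hence $\sum_{i\le k}\tilde R(i)\le C\sum_{i\le k}R(i)$. Finally, $\delta R(i)\le1$, so $\mathcal A\le C\Phi$. ∎

### H. Proofs of Corollaries 1 and 2

*Corollary 1.* Suppose that transmissions are always at least $\tau$ apart. Then $\tau\le1$, and at most $1+2\pi/\tau$ of them occur in $[0,2\pi]$. As in Appendix C, Lemma 2 with $t=2\pi$ gives $1/\tau\ge c\Lambda^{-C}R_0$. Taking $\tau$ to be the period proves statement 1, and taking $\tau=\Delta$ proves statement 2.

For statement 3, the sensor can simulate the remote node and send the predictions itself. After enlarging $c_b$ by a constant factor, this is a strategy with $\bar N=0$ and at most $N+N_{\rm p}$ transmissions. Lemma 2 applies to it. ∎

*Corollary 2.* For $k\le R_0$, the expression minimized in (2) is at least $TR_0$. For $k>R_0$, it is at least $\Delta R_0^2/2$. Together with the choice $k=0$, this proves statement 1.

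The two terms of $\tilde R$ meet at $k_*\ge R_0$, where $R(k_*)=k_*^{1/n}$. Their exponents in $k$ lie on opposite sides of $-1$, so $\sum_{i\ge1}R(i)\le Ck_*^{1+1/n}$. The choice $k=\bar N$ and the monotonicity of $R$ now give statement 2.

In statement 3, we have $k_T\ge k_*$ and $TR(k_T)=k_T$. The choice $k=\lfloor k_T\rfloor$ gives the upper bound. Conversely, $TR(k)+k\ge k_T$ for every $k$. If $k\le k_*$, then $TR(k)\ge\Delta k_*^{1+1/n}$. If $k>k_*$, then $\Delta\sum_{i\le k}R(i)\ge\Delta k_*^{1+1/n}/2$. ∎

## References

[1] X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, and S. Hirche, "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

[2] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," *IEEE Trans. Autom. Control*, 2020.

[3] J. Jiao, A. Capone, and S. Hirche, "Backstepping tracking control using Gaussian processes with event-triggered online learning," *IEEE Control Syst. Lett.*, 2022.

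[4] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," *L4DC*, 2023.

[5] A. Lederer et al., "Networked online learning for control of safety-critical resource-constrained systems based on Gaussian processes," arXiv:2202.11491, 2022.

[6] F. Solowjow and S. Trimpe, "Event-triggered learning," *Automatica*, 2020.

[7] Y. Onoue, K. Hashimoto, and A. Wachi, "Learning-based event-triggered MPC with Gaussian processes under terminal constraints," arXiv:2110.12214, 2021.

[8] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[9] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, 2004.

[10] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, 2009.

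[11] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930, 2026.

[12] J. Lunze and D. Lehmann, "A state-feedback approach to event-based control," *Automatica*, 2010.

[13] K. Youcef-Toumi and O. Ito, "A time delay controller for systems with unknown dynamics," *J. Dyn. Syst. Meas. Control*, 1990.

[14] J. A. Rosenfeld, B. Russo, R. Kamalapurkar, and T. T. Johnson, "The occupation kernel method for nonlinear system identification," arXiv:1909.11792, 2019.

[15] M. Abudia, T. Channagiri, J. A. Rosenfeld, and R. Kamalapurkar, "Control occupation kernel regression for nonlinear control-affine systems," arXiv:2106.00103, 2021.

[16] E. Fogel and Y. F. Huang, "On the value of information in system identification: Bounded noise case," *Automatica*, 1982.

[17] J. He, D. Zhou, T. Zhang, and Q. Gu, "Nearly optimal algorithms for linear contextual bandits with adversarial corruptions," *NeurIPS*, 2022.

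[18] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *Theor. Comput. Sci.*, 2013.

[19] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

[20] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, 1977.

[21] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[22] E. Novak and H. Triebel, "Function spaces in Lipschitz domains and optimal rates of convergence for sampling," *Constr. Approx.*, 2006.

[23] H. Triebel, *Theory of Function Spaces*. Birkhäuser, 1983.

[24] Y. Meyer, *Wavelets and Operators*. Cambridge Univ. Press, 1992.
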